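# Globally Optimal Thresholds for Training-Free ANN-to-SNN Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free conversion of Artificial Neural Networks (ANNs) to Spiking Neural Networks (SNNs) needs a firing threshold for every Rectified Linear Unit (ReLU). Huang et al. (2025) compute it by an iteration and state that, for Gaussian inputs, the iteration reaches the global optimum from every positive initial value. This article determines exactly when that statement holds and gives a method that needs no restriction on the Gaussian parameters. For every number $N\ge2$ of nonzero levels, the statement holds if and only if the ratio $\mu/\sigma$ of mean to standard deviation is below a critical value $r_N\in(3.84,3.85)$. Beyond this value, the iteration can miss the optimal error by an unbounded factor. We also prove global convergence for a nonparametric class containing the centered Laplace, logistic, generalized Gaussian and finite-variance Student densities. Finally, for all $\mu$, $\sigma$ and $N$, we find a $(1+\epsilon)$-optimal threshold with $O(\log(N/\epsilon))$ evaluations of the error or its derivative. From its default initial value, the original iteration needs at least $N^{2-o(1)}$ evaluations even for a standard Gaussian.

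## 1 Introduction

ANN-to-SNN conversion obtains a spiking network from a trained ANN by substituting spiking neurons for its activation functions (Cao et al., 2015; Rueckauer et al., 2017). Over finitely many time-steps, such a neuron is modeled as a uniform quantizer whose largest level is its threshold (Bu et al., 2022). A small threshold clips large activations, while a large threshold rounds coarsely.

The differential coding framework of Huang et al. (2025) balances these errors with the *threshold iteration method*. Their Theorem 4.10, the optimality result of that framework, states that for any Gaussian input the iteration converges to the globally optimal threshold from any positive initial value.

However, three problems remain. First, Step 3 of their proof treats a sum of functions, each changing sign once, as changing sign once. This inference is invalid, and we show that the conclusion can fail. Second, the statement covers only Gaussian inputs. Third, it does not bound the number of iterations.

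This article addresses all three problems. Its contributions are the following:

- We prove global convergence for every $N$ and a class of densities that includes heavy-tailed ones (Theorem 4.2).
- We find the exact set of Gaussian parameters for which global convergence holds, and locate its boundary in $(3.84,3.85)$ for all $N\ge 2$ simultaneously (Theorem 4.5).
- We design a search that is $(1+\epsilon)$-optimal for every Gaussian input and uses $O(\log(N/\epsilon))$ evaluations, uniformly in $\mu$ and $\sigma$ (Theorem 4.7).
- We show that the original iteration needs a nearly quadratic number of steps in $N$ on an input for which it does converge (Proposition 5.1).

## 2 Related Works

### 2.1 Threshold Selection in ANN-to-SNN Conversion

Thresholds have been chosen from activation percentiles (Rueckauer et al., 2017) and by numerical search on calibration data (Li et al., 2021). Huang et al. (2025) derived a closed-form update under a Gaussian model and showed that it decreases the error. We use their objective and their update. Oh & Lee (2026) run this iteration as a baseline. Liu et al. (2026) optimize a different quantity, the decision boundary between given levels of a multi-threshold neuron.

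### 2.2 Optimal Scalar Quantization

The threshold iteration is the method of Lloyd (1982) restricted to a single scale parameter. For freely placed levels, log-concavity gives a unique stationary quantizer (Fleischer, 1964; Trushkin, 1982). These results do not apply to equally spaced levels.

Optimal uniform quantizers were tabulated by Max (1960) and analyzed asymptotically by Hui & Neuhoff (2001). The closest uniqueness results we know are those of Na & Neuhoff (2018). They prove that the distortion of a symmetric uniform quantizer with an even number of levels is convex in the step size for densities such as the centered Gaussian and Laplace. They also show that convexity fails for odd numbers of levels. For symmetric inputs, the ReLU problem is equivalent to the odd case with $2N+1$ levels, which Theorem 4.2 covers.

On finite data sets, alternating scale updates are known to admit local optima (Carreira-Perpiñán & Idelbayev, 2017), and the exact optimum can be found by sweeping through the possible assignments (Idelbayev et al., 2021). Aktukmak et al. (2026) use alternating updates for general inputs and a numerical search on an approximate error for Gaussian inputs. Our results concern the exact population error.

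## 3 Preliminaries

### 3.1 Conversion Error and Threshold Iteration

Throughout, the input $X$ has a continuous positive density $f$ on $(0,\infty)$, and $\mathbb E X_+^2<\infty$, where $x_+=\max(x,0)$.

**Definition 3.1** (Huang et al., 2025). For a threshold $\theta>0$ and an integer $N\ge1$, put $\Delta=\theta/N$ and $q=\operatorname{clamp}(\lfloor X/\Delta+\frac12\rfloor,0,N)$. The conversion error and the threshold iteration are

$$QE(\theta)=D_N(\Delta)=\mathbb E(X_+-\Delta q)^2,\qquad \theta\leftarrow k_1\theta,\quad k_1=\frac{\mathbb E[Xq]}{\Delta\,\mathbb E[q^2]}.$$

For Gaussian $X$, this is their objective up to a constant factor, and $k_1$ is their update factor. We write $D_\infty$ for the error without the upper clamp. Define

$$S(t)=\mathbb P(X>t),\quad H(t)=\mathbb E(X-t)_+,\quad g(t)=H(t)-tS(t),$$

$$t_i=(i-\tfrac12)\Delta,\qquad F_N(\Delta)=\sum_{i=1}^N g(t_i).$$

For $1\le k\le N$, let $p_k=\mathbb P(q=k)$ and $e_k=\mathbb E[X/\Delta-k\mid q=k]$.

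**Lemma 3.2.** *We have*

$$D_N=\mathbb EX_+^2-2\Delta\sum_{i=1}^N H(t_i),\qquad -\tfrac12D_N'=F_N=\Delta\sum_{k=1}^N kp_ke_k. \tag{1}$$

*The minimum of $D_N$ is attained, and the fixed points of the iteration are the zeros of $F_N$. From any other point, the step size moves monotonically in the direction of the sign of $F_N$ and converges to the nearest zero in that direction, if there is one. If $F_N$ has only one zero, the iteration converges to the unique global minimizer from every positive initial value.*

### 3.2 Gaussian Inputs

Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. Put $\psi(z)=\mathbb E(Z-z)_+=\varphi(z)-z\bar\Phi(z)$. We use the standard facts that $h=\varphi/\bar\Phi$ and $\bar\Phi/\psi$ are strictly increasing, and that for $z>0$,

$$\bar\Phi(z)\le\frac{\varphi(z)}z,\qquad \psi(z)\le\frac{\varphi(z)}{z^2},\qquad \max\{\bar\Phi(z),\ \mathbb E(Z-z)_+^2\}\le\tfrac12e^{-z^2/2}. \tag{2}$$

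The problem is scale-equivariant. In all Gaussian lemmas and proofs we therefore take $\sigma=1$ and $X=Z+r$, where $r=\mu/\sigma$. We write $F_N(\Delta;r)$ when the mean matters. In this case

$$g(t)=\varphi(t-r)+(r-2t)\bar\Phi(t-r),\quad g'=tf-2S,\quad g''=\big(3-t(t-r)\big)f. \tag{3}$$

**Lemma 3.3.** *Let $m=\mathbb E[X\mid X>0]$.*

*(a) The function $g$ has exactly one positive zero. It is negative for $t\ge m$ and, when $r\ge3.84$, for $t\ge(r+0.1)/2$. Hence $F_N<0$ for $\Delta\ge2m$ and, when $r\ge3.84$, for $\Delta\ge r+0.1$.*

*(b) If $0<N\Delta\le r$, then $F_N(\Delta)>0$.*

Both lemmas are proved in Appendix B.

## 4 Method

This section first treats inputs whose density decreases on the positive half-line. It then turns to Gaussian inputs with arbitrary mean, and ends with a search that works for all of them. Appendix A lists the steps of that search.

### 4.1 Optimal Threshold Beyond Gaussian Inputs

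**Assumption 4.1.** The density $f$ is nonincreasing on $(0,\infty)$, and $y\mapsto\log f(e^y)$ is concave.

For differentiable $f$, this says that $-xf'(x)/f(x)$ is nonnegative and nondecreasing. The assumption holds for every log-concave density that is positive and nonincreasing on $(0,\infty)$. It also holds for $f\propto e^{-|x|^\beta}$ with any $\beta>0$, and for Student densities with more than two degrees of freedom. It is preserved when these densities are shifted to the left.

**Theorem 4.2.** *Under Assumption 4.1, for every $N\ge1$, $QE$ has exactly one stationary point. This point is the global minimizer, and the threshold iteration converges to it monotonically from every $\theta_0>0$.*

Appendix C proves Theorem 4.2 by applying the classical likelihood-ratio comparison (Karlin, 1968) to each cell relative to the top cell.

### 4.2 Exact Range of Global Convergence for Gaussian Inputs

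A Gaussian with positive mean violates Assumption 4.1. We handle it with two lemmas. The first compares different means, and the second controls small step sizes.

**Lemma 4.3.** *For $r<r_0$, there are a constant $c>0$ and a finite random variable $V>1$ such that $\varphi(x-r)=c\,\mathbb E\,\varphi(Vx-r_0)$ for all $x>0$. Consequently,*

$$F_N(\Delta;r)=c\,\mathbb E\big[V^{-2}F_N(V\Delta;r_0)\big]. \tag{4}$$

**Lemma 4.4.** *Let $N\ge2$ and $0\le r\le4$. Then $F_N'<0$ at every zero of $F_N$ in $(0,2.4]$.*

The mixture in Lemma 4.3 comes from the classical martingale argument for square-root boundaries (Shepp, 1967). Lemma 4.4 uses the Fourier expansion of the rounding error (Sripad & Snyder, 1977). For $N\ge2$, define

$$r_N=\sup\{r:\ F_N(\Delta;r)<0\text{ for all }\Delta\ge2.4\}. \tag{5}$$

**Theorem 4.5.** *For every $N\ge2$, we have $3.84<r_N<3.85$. Let $X\sim\mathcal N(\mu,\sigma^2)$.*

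*(i) If $N=1$ or $\mu/\sigma<r_N$, then $QE$ has exactly one stationary point, and the threshold iteration converges to the global minimizer from every $\theta_0>0$.*

*(ii) If $N\ge2$ and $\mu/\sigma\ge r_N$, then from every $\theta_0\ge N(\mu+\sigma/10)$ the iteration converges to a threshold $\theta^+$ that is not a global minimizer. Moreover,*

$$QE(\theta^+)>0.4\,\sigma^2,\qquad \min_\theta QE(\theta)\le\frac{(\mu+2\sigma\sqrt{\log N})^2+2\sigma^2}{4N^2}. \tag{6}$$

Lemmas 4.3 and 4.4 and Theorem 4.5 are proved in Appendices D, E and F. The only numerical inputs are finitely many values of elementary functions and of $\Phi$.

### 4.3 Global Threshold Search

In case (ii), a zero of $F_N$ no longer certifies optimality. The next lemma compares step sizes that may lie in different basins of attraction.

**Lemma 4.6.** *Let $r>0$ and $0<\Delta'<\Delta$. If $r/\Delta'-r/\Delta$ is an integer, then $D_\infty(\Delta')\le D_\infty(\Delta)$.*

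We can therefore shrink the step size in discrete jumps until clipping becomes significant. This places a nearly optimal threshold in a short explicit interval. On that interval we minimize a Chebyshev interpolant of $QE$, which is a standard numerical device (Trefethen, 2013).

**Theorem 4.7.** *For all $\mu\in\mathbb R$, $\sigma>0$, $N\ge1$ and $0<\epsilon\le\frac12$, Algorithm 1 returns a threshold $\hat\theta$ with*

$$QE(\hat\theta)\le(1+\epsilon)\min_{\theta>0}QE(\theta).$$

*It uses $O(\log(N/\epsilon))$ evaluations of $QE$ or $QE'$, and minimizes at most one univariate polynomial of degree $O(\log(N/\epsilon))$. The implied constants are absolute.*

Appendix G proves Lemma 4.6, and Appendix H proves Theorem 4.7.

## 5 Comparison with the Threshold Iteration Method

### 5.1 Quality of the Threshold

Huang et al. (2025) initialize the iteration at $\theta_0=1$. Theorem 4.5(ii) applies to this initialization when, for example, $N=8$, $\mu=0.1$ and $\sigma=0.025$. By (6), the limit then has more than twice the optimal error. For any fixed $\mu/\sigma\ge3.85$, the initial values in part (ii) lose a factor $\Omega(N^2/\log N)$. Algorithm 1 loses at most a factor $1+\epsilon$ on the same inputs.

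### 5.2 Number of Evaluations

By (1) and (3), an evaluation of $QE$, of $QE'$ or of $k_1$ takes $O(N)$ evaluations of $\varphi$ and $\Phi$. The evaluation counts of the two methods are thus directly comparable.

**Proposition 5.1.** *Let $X\sim\mathcal N(0,1)$ and $\theta_0=1$. For every $\delta>0$, there is $c_\delta>0$ such that the iterates satisfy $QE(\theta_j)\ge c_\delta(j+1)^{-1-\delta}$ for all $j$ and $N$. Coming within any fixed factor of the optimum therefore takes at least $N^{2-o(1)}$ iterations.*

The proof is in Appendix I. For multi-threshold neurons with $n$ positive thresholds and $T$ time-steps, Huang et al. (2025) take $N=2^nT$. At fixed accuracy, the number of evaluations on this input falls from at least $(2^nT)^{2-o(1)}$ to $O(n+\log T)$.

## 6 Conclusion

This article identifies the exact range of Gaussian inputs on which the threshold iteration is globally convergent, and extends global convergence to a nonparametric class. It also gives a search with a global guarantee and a logarithmic evaluation count for every Gaussian input.

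The results have limitations. They concern the single-neuron objective of Definition 3.1 in exact arithmetic, and the constants in Theorem 4.7 are not optimized. We have not measured network accuracy, or how often trained channels have $\mu/\sigma\ge r_N$. Non-Gaussian inputs with a positive mode are not covered.

## Appendix A. Overall Algorithm

**Algorithm 1: Global threshold search**

**Input:** $\mu,\sigma,N,\epsilon$. All evaluations below are for $X=Z+r$.

1. Set $r=\mu/\sigma$, $\eta=\epsilon/(200(N+1)^2)$ and $L=2\sqrt{\log(1/\eta)}$.
2. **If $r\le3.84$:** set $m=r+\varphi(r)/\Phi(r)$. Bisect $[0,2m]$ for the zero of $F_N$ a total of $b=\lceil\log_4(4N^2/\eta)\rceil$ times. Return $\sigma N$ times the midpoint of the final interval.
3. **If $r\ge8NL$:** return $\mu$.
4. **Otherwise:** define $\Theta$, $w$ and $d$ by
$$\frac1\Theta=\max\Big\{\frac1{N(r+0.1)},\ \frac1{r+L}-\frac1{Nr}\Big\},\quad w=\Theta-r,\quad d=\Big\lceil\frac{w^2}8+\log_2\frac{64\Theta^2}\eta\Big\rceil.$$
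Interpolate $QE$ at the points $r+\frac w2(1+\cos\frac{j\pi}d)$, $0\le j\le d$, by a polynomial $p$ of degree at most $d$. Return $\sigma$ times a minimizer of $p$ on $[r,\Theta]$.

## Appendix B. Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** We have $(x-i\Delta)^2-(x-(i-1)\Delta)^2=-2\Delta(x-t_i)$. Summing over the $i\le N$ with $t_i\le X$ and taking expectations gives the formula for $D_N$. Since $H'=-S$, it follows that $D_N'=-2F_N$. Next,

$$A:=\mathbb E[Xq]=\sum_i\big(H(t_i)+t_iS(t_i)\big),\qquad B:=\mathbb E[q^2]=\sum_i(2i-1)S(t_i).$$

Hence $F_N=A-\Delta B=\mathbb E[(X-\Delta q)q]$, which completes (1).

The update of $\Delta$ is $M(\Delta)=A/B=\Delta+F_N/B$. With $C=\sum_i(i-\frac12)^2f(t_i)$, we have $A'=-\Delta C$ and $B'=-2C$. Therefore

$$M'=\frac{C(2M-\Delta)}B=\frac{2C\sum_iH(t_i)}{B^2}>0.$$

Orbits of an increasing continuous map are monotone and cannot cross a fixed point, and any limit in $(0,\infty)$ is a fixed point. This proves the assertion about the direction and the limit.

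Finally, $D_N<\mathbb EX_+^2$ everywhere, and $D_N\to\mathbb EX_+^2$ at both $0$ and $\infty$. At infinity this follows from $tH(t)\le\mathbb E[X^2;X>t]$. So the minimum is attained. If $F_N$ has only one zero, it must be positive to the left of that zero and negative to the right. ∎

**Proof of Lemma 3.3.** (a) The function $g(t)/S(t)=\psi(t-r)/\bar\Phi(t-r)-t$ is strictly decreasing. It equals $m$ at $0$ and is less than $m-t$ for $t>0$. For $r\ge3.84$, put $u=(r-0.1)/2\ge1.87$. Then

$$g\big((r+0.1)/2\big)=\varphi(u)-0.1\Phi(u)<0.07-0.09<0.$$

(b) The cells with $1\le k<N$ lie where $f$ increases, so $e_k>0$. Also $\mathbb E[X\mid X\ge t_N]>r\ge N\Delta$, so $e_N>0$. Now apply (1). ∎

## Appendix C. Proof of Theorem 4.2

By Lemma 3.2, it suffices to exclude two zeros $\Delta_1<\Delta_2$ of $F_N$. Let $I_k=[k-\frac12,k+\frac12)$ for $k<N$, and let $I_N=[N-\frac12,\infty)$. By (1),

$$\frac{F_N}{\Delta p_N}=Ne_N+\sum_{k=1}^{N-1}k\,\frac{p_k}{p_N}\,e_k. \tag{7}$$

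**Step 1: Every summand is nonincreasing.** Concavity of $\log f(e^y)$ implies that $\rho(s)=f(\Delta_2s)/f(\Delta_1s)$ is nonincreasing. Passing from $\Delta_1$ to $\Delta_2$ reweights the conditional law of $X/\Delta$ on $I_k$ by $\rho$. The covariance of $s$ and $\rho(s)$ under that law is nonpositive. Hence $e_k(\Delta_2)\le e_k(\Delta_1)$, with equality only if $\rho$ is constant on $I_k$.

The ratio $p_k(\Delta_2)/p_k(\Delta_1)$ is $\Delta_2/\Delta_1$ times a weighted average of $\rho$ on $I_k$. Thus $p_k/p_N$ does not decrease. Since $f$ is nonincreasing, $e_k\le0$ for $k<N$. It follows that no summand in (7) increases.

**Step 2: Exclude equality.** If both points are zeros, every summand takes the same value at both. In particular, $\rho$ is constant on $I_N$.

Whenever $\rho$ is constant on $[a,\infty)$, the right derivative of $\log f(e^y)$ is both monotone and periodic for $e^y\ge a\Delta_1$, so it is constant there. Then $f(x)=cx^{-\alpha}$ on $[a\Delta_1,\infty)$, and $\alpha>3$ because $\mathbb EX_+^2<\infty$.

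Suppose that $\rho$ is constant on $[k+\frac12,\infty)$ for some $1\le k<N$. Then $f$ strictly decreases on part of $\Delta_2I_k$, so $e_k(\Delta_2)<0$. Equality of the $k$-th summands now forces $p_k/p_N$ to be the same at both points. The weighted average of $\rho$ on $I_k$ therefore equals its value on $I_N$, so $\rho$ is constant on $[k-\frac12,\infty)$.

By induction, $f(x)=cx^{-\alpha}$ on $[\Delta_1/2,\infty)$. On this half-line, $g(t)=tS(t)\big(\frac1{\alpha-2}-1\big)<0$. Hence $F_N(\Delta_1)<0$, a contradiction. ∎

## Appendix D. Proof of Lemma 4.3

Let $(B_s)_{s\ge1}$ be a Brownian motion with $B_1=r$, and let $\tau=\inf\{s\ge1:B_s\ge r_0\sqrt s\}$. Continuity gives $\tau>1$, and the law of the iterated logarithm gives $\tau<\infty$ almost surely.

For $x>0$ and $s\le\tau$, the martingale $\exp(xB_s-x^2s/2)$ is at most $\exp(r_0x\sqrt s-x^2s/2)\le e^{r_0^2/2}$. With $V=\sqrt\tau$, optional stopping gives

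$$e^{rx-x^2/2}=\mathbb E\,e^{r_0Vx-(Vx)^2/2}.$$

This is the claimed mixture, with $c=\varphi(r)/\varphi(r_0)$. By Tonelli's theorem, for $t\ge0$,

$$S(t;r)=c\,\mathbb E[V^{-1}S(Vt;r_0)],\qquad H(t;r)=c\,\mathbb E[V^{-2}H(Vt;r_0)]. \tag{8}$$

Equation (4) follows. ∎

## Appendix E. Proof of Lemma 4.4

For $\kappa\in\{0,4\}$, let $\mathcal J_\kappa u=u''+\kappa u'/\Delta$, and put $J_\kappa(\Delta;r)=\mathcal J_\kappa D_\infty(\Delta;r)$. Gaussian decay justifies termwise differentiation of every series below. By (1) and (3),

$$-\frac\Delta2J_\kappa=\Delta F_\infty'+\kappa F_\infty=\sum_{i\ge1}\big[t_i^2f(t_i)-(2+\kappa)t_iS(t_i)+\kappa H(t_i)\big]. \tag{9}$$

**Step 1: Expand the error on the whole line.** Let

$$U_r(\Delta)=\mathbb E\operatorname{dist}(Z+r,\Delta\mathbb Z)^2=D_\infty(\Delta;r)+D_\infty(\Delta;-r).$$

Put $\omega_k=2\pi k/\Delta$, $v_k=\omega_k^2$ and $E_k=\exp(-v_k/2+\mathrm ir\omega_k)$. The Fourier series of $u^2$ on $[-\frac12,\frac12]$ gives

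$$U_r=\frac{\Delta^2}{12}+\sum_{k\ge1}\frac{(-1)^k\Delta^2}{\pi^2k^2}\operatorname{Re}E_k. \tag{10}$$

With $y_k=v_k-\mathrm ir\omega_k$, we have $\Delta E_k'=y_kE_k$ and $\Delta y_k'=-y_k-v_k$. Hence

$$\mathcal J_\kappa U_r=\frac{1+\kappa}6+\sum_{k\ge1}\frac{(-1)^k}{\pi^2k^2}\operatorname{Re}(P_{\kappa,k}E_k),\qquad P_{\kappa,k}=y_k^2+(2+\kappa)y_k-v_k+2(1+\kappa). \tag{11}$$

**Step 2: Remove the negative half-line.** At $r=0$, the $k$-th term of the series in (11) is $(-1)^k4\Delta^{-2}a(v_k)$, where

$$a(v)=\Big(v+1+\kappa+\frac{2(1+\kappa)}v\Big)e^{-v/2}>0.$$

Since $e^{v/2}a'(v)\le1-v/2-1/v<0$, this alternating series has a negative sum. Because $D_\infty(\Delta;0)=U_0/2$, we obtain $J_\kappa(\Delta;0)\le(1+\kappa)/12$ for all $\Delta$.

For $r>0$, apply Lemma 4.3 to the pair $-r<0$. Equation (8) at $t=0$ gives $c\,\mathbb EV^{-1}=2\bar\Phi(r)$. Applying Tonelli's theorem separately to the three sums in (9) yields

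$$J_\kappa(\Delta;-r)=c\,\mathbb E\big[V^{-1}J_\kappa(V\Delta;0)\big]\le\frac{1+\kappa}6\bar\Phi(r).$$

Subtracting from (11), we get for all $r\ge0$

$$\pi^2J_\kappa(\Delta;r)\ge\frac{(1+\kappa)\pi^2}6\Phi(r)-\sum_{k\ge1}\frac{|P_{\kappa,k}|e^{-v_k/2}}{k^2}. \tag{12}$$

Now $P_{0,k}=(y_k+1)^2+1-v_k$ and $P_{4,k}=(y_k+3)^2+1-v_k$. For $v_k\ge1$, this gives

$$|P_{0,k}|\le v_k^2+(3+r^2)v_k,\qquad |P_{4,k}|\le v_k^2+(7+r^2)v_k+8.$$

After multiplication by $e^{-v_k/2}$, both bounds decrease in $v_k$ for $v_k\ge4$.

**Step 3: The range $\Delta\le1.75$.** Here $v_k\ge12.8k^2$. For $\kappa=0$, the first term of the sum in (12) is at most $407.04\,e^{-6.4}<0.677$, and the others total less than $0.001$. Thus $\pi^2J_0>\pi^2/12-0.68>0$. By (9), $\sum_{i\ge1}t_ig'(t_i)<0$.

The function $g'(t)=S(t)\big(t\,h(t-r)-2\big)$ changes sign once, from negative to positive. If $g'(t_N)<0$, every term of $\Delta F_N'=\sum_{i\le N}t_ig'(t_i)$ is negative. Otherwise all terms with $i>N$ are positive, so the partial sum is smaller than the full sum. In both cases $F_N'<0$.

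**Step 4: The range $1.75\le\Delta\le2.4$.** Here $v_k\ge6.85k^2$. For $\kappa=4$, the first term of the sum in (12) is at most $(102.88+6.85r^2)e^{-3.425}$, where $e^{-3.425}<0.0326$. The others total less than $0.001$. Hence

$$\pi^2J_4\ge\frac{5\pi^2}6\Phi(r)-3.4-0.23r^2.$$

The right side is concave on $[0,4]$ and exceeds $0.7$ at both endpoints. So $\Delta F_\infty'+4F_\infty<0$.

At a zero of $F_N$, Lemma 3.3(b) gives $N\Delta>r$. For $i>N\ge2$ we therefore have $t_i\ge4.375$ and $t_i-r\ge0.875$. Since $h(0.875)>1.42$, it follows that $t_ih(t_i-r)>6$. The terms of (9) with $i>N$ equal

$$t_iS(t_i)\big(t_ih(t_i-r)-6\big)+4H(t_i)>0.$$

Removing them gives $\Delta F_N'=\Delta F_N'+4F_N<0$. ∎

## Appendix F. Proof of Theorem 4.5

For $N=1$, Lemmas 3.2 and 3.3(a) prove the claim. Let $N\ge2$. By (3), with $u=r-\Delta/2$ and $z=3\Delta/2-r$,

$$F_2=\varphi(u)+(r-\Delta)\Phi(u)+\varphi(z)-(3\Delta-r)\bar\Phi(z). \tag{13}$$

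For $3.84\le r\le3.85$ and $\Delta\ge2.4$, we have $t_3\ge6$. Lemma 3.3(a) then gives $F_N\le F_2$.

**Step 1: $F_2(\Delta;3.84)<0$ for all $\Delta\ge2.4$.** Let $r=3.84$. We first bound the second derivative. For $0<t\le r$, (3) gives $g''(t)>0$. For $x=t-r\ge0$,

$$-g''(t)=(x^2+rx-3)\varphi(x)\le(x^2-1)\varphi(x)+4(x-\tfrac12)\varphi(x)\le0.18+0.56<0.8.$$

The two maxima used here occur at $\sqrt3$ and $(1+\sqrt{17})/4$. Thus $F_2''\ge-0.8(\frac14+\frac94)=-2$.

Suppose $F_2(a)\le-\alpha^2$ and $F_2(b)\le-\beta^2$, where $\alpha,\beta>0$ and $\alpha+\beta>b-a>0$. For $0<s<1$, convexity of $F_2+\Delta^2$ and the Cauchy–Schwarz inequality give

$$F_2(a+s(b-a))\le-(1-s)\alpha^2-s\beta^2+s(1-s)(b-a)^2\le s(1-s)\big[(b-a)^2-(\alpha+\beta)^2\big]<0.$$

Evaluating (13), with absolute error below $10^{-4}$, gives:

| $\Delta$ | 2.40 | 3.00 | 3.36 | 3.48 | 3.60 | 4.00 |
|---|---|---|---|---|---|---|
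| $F_2(\Delta;3.84)$ | −0.1648 | −0.1353 | −0.0125 | −0.0015 | −0.0103 | −0.1682 |
| Lower bound on $\sqrt{-F_2}$ | 0.40 | 0.36 | 0.11 | 0.03 | 0.10 | 0.40 |

Each consecutive pair satisfies the criterion, so $F_2<0$ on $[2.4,4]$. Lemma 3.3(a) covers $\Delta\ge4$.

**Step 2: $F_N(r-0.35;r)>0$ for all $r\ge3.85$.** At this step size, $z=r/2-0.525\ge1.4$, and (13) becomes

$$G(z)=\varphi(z+0.7)+0.35\,\Phi(z+0.7)+\varphi(z)-(4z+1.05)\bar\Phi(z).$$

By (2),

$$G'(z)=-(z+0.35)\varphi(z+0.7)+(3z+1.05)\varphi(z)-4\bar\Phi(z)\ge(2z+0.7-4/z)\varphi(z)>0.$$

To six decimals, the four terms of $G(1.4)$ are $0.043984$, $0.343747$, $0.149727$ and $-0.537032$. Hence $G(z)>0.0004$.

For $i\ge3$, put $z_i=t_i-r$. Then $z_i\ge4.9+3.5(i-3)$ and $t_i\le2z_i$. So $g(t_i)\ge-t_i\bar\Phi(z_i)\ge-2\varphi(z_i)$, and these lower bounds sum to more than $-10^{-5}$. This proves the claim.

**Step 3: The critical value and part (i).** Let $\mathcal R$ be the set in (5). Steps 1 and 2 give $3.84\in\mathcal R$ and $\mathcal R\subset(-\infty,3.85)$. By (4), $\mathcal R$ contains every number smaller than any of its members.

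For $r\in[3.84,3.85]$, membership depends only on the compact range $\Delta\in[2.4,4]$, by Lemma 3.3(a). By continuity, $\mathcal R$ has no largest element. Thus $\mathcal R=(-\infty,r_N)$ and $r_N>3.84$. Since $F_N(3.5;3.85)>0$, continuity also gives $r_N<3.85$.

For $r\le0$, part (i) is a case of Theorem 4.2. For $0<r<r_N$, all zeros of $F_N$ lie below $2.4$, and $F_N'<0$ at each of them by Lemma 4.4. There can be only one such zero, so Lemma 3.2 applies.

From now on, let $r\ge r_N$, and let $\Delta^+$ be the largest zero of $F_N$. Since $r\notin\mathcal R$, we have $2.4\le\Delta^+<r+0.1$. By Lemma 3.2, every initial value in part (ii) leads to $\theta^+=N\Delta^+$.

**Step 4: Part (ii) for $r_N\le r<3.85$.** Since $\partial_rg=S-tf\le1$,

$$F_N(\Delta;r)\le F_2(\Delta;3.84)+0.02\qquad(\Delta\ge2.4).$$

At mean $3.84$, (3) gives $g''>0$ on $(0,4.5]$. So $F_2(\cdot\,;3.84)$ is convex on $[2.4,3]$, and by the table it is at most $-0.13$ there. Hence $F_N\le-0.11$ on $[2.4,3]$, and $F_N\le0.02$ beyond $3$. It follows that $3<\Delta^+<4$ and

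$$D_N(\Delta^+)-D_N(2.4)=-2\int_{2.4}^{\Delta^+}F_N\ge2(0.066-0.02)>0.$$

Thus $\Delta^+$ is not optimal. Furthermore, (10) gives

$$U_r(\Delta^+)\ge9\Big(\frac1{12}-\sum_{k\ge1}\frac{e^{-\pi^2k^2/8}}{\pi^2k^2}\Big)>9\Big(\frac1{12}-0.03\Big)=0.48.$$

By (2), $D_\infty(\Delta^+;-r)\le\mathbb E(Z-r)_+^2<0.001$. Therefore $D_N(\Delta^+)\ge D_\infty(\Delta^+;r)>0.4$.

**Step 5: Part (ii) for $r\ge3.85$.** By Step 2, $\Delta^+\in I=[r-0.35,r+0.1]$. Put

$$\tilde D(\Delta)=\mathbb E\operatorname{dist}(X,\{0,\Delta,\dots,N\Delta\})^2=D_N(\Delta)+\mathbb E(Z-r)_+^2.$$

Telescoping as in Appendix B, but starting from the level $\Delta$, gives

$$\tilde D(\Delta)\ge1+(r-\Delta)^2-2\Delta\Psi(\Delta),\qquad \Psi(\Delta)=\psi(r-\Delta/2)+\sum_{i\ge2}\psi(t_i-r).$$

On the other hand, keeping only the levels $r/2$ and $r$ gives $\tilde D(r/2)\le1-r\psi(r/4)$.

The function $\Psi$ is convex, so its maximum on $I$ is at an endpoint. At either endpoint, each term has the form $\psi(\alpha r-\beta)$, with constants $\alpha\ge\frac12$ and $\beta$ such that $\alpha r-\beta\ge r/4$. Since $\bar\Phi/\psi$ is increasing, each ratio $\psi(\alpha r-\beta)/\psi(r/4)$ decreases in $r$. It therefore suffices to evaluate at $r=3.85$, where

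$$\Psi(3.5)=\psi(2.1)+\psi(1.4)+\psi(4.9)+\cdots<0.0432,\qquad \Psi(3.95)<0.02,\qquad \psi(0.9625)>0.0894.$$

Thus $\Psi<0.484\,\psi(r/4)$ on $I$ for all $r\ge3.85$. Also $2\Delta\le2.052\,r$ on $I$, and $2.052\cdot0.484<1$. Consequently,

$$\tilde D(\Delta^+)>1-r\psi(r/4)\ge\tilde D(r/2),$$

so $\Delta^+$ is not optimal. The inequality $x(Z-x)_+\le Z_+^2/4$ gives $r\psi(r/4)\le\frac12$. Hence $D_N(\Delta^+)>0.5-0.001>0.4$.

**Step 6: Bound the optimum.** For any $r\ge0$, take $\theta=r+2\sqrt{\log N}$. Inputs below $\theta$ have error at most $\theta/(2N)$. By (2), inputs above $\theta$ contribute at most $1/(2N^2)$ to $QE$. This proves the second bound in (6). ∎

## Appendix G. Proof of Lemma 4.6

We contract the lattice toward the mean. For $0<\lambda\le1$, define

$$C_\lambda=\{(r+\lambda(k\Delta-r))_+:k\in\mathbb Z\},\qquad E(\lambda)=\mathbb E\operatorname{dist}(X,C_\lambda)^2.$$

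Then $C_1=\{0,\Delta,2\Delta,\dots\}$. The integrality hypothesis gives $C_{\Delta'/\Delta}=\{0,\Delta',2\Delta',\dots\}$. Negative inputs contribute the same amount for every $\lambda$, so it suffices to show that $E$ is nondecreasing.

The level nearest to $x$ is at most $2|x|$, because $0$ is a level. Hence the integrand is locally Lipschitz in $\lambda$ with constant $O(1+x^2)$. By dominated convergence, $E$ is locally Lipschitz and, for almost every $\lambda$,

$$E'(\lambda)=-\frac2\lambda\sum_{a\in C_\lambda\setminus\{0\}}(a-r)\int_{\operatorname{cell}(a)}(x-a)\varphi(x-r)\,dx,$$

where $\operatorname{cell}(a)$ is the set of points nearest to $a$.

For $\lambda<1$, the level $(1-\lambda)r$ lies in $(0,r)$. Every level $a>r$ therefore has a cell symmetric about $a$. Its integral is nonpositive, because $\varphi(a+u-r)\le\varphi(a-u-r)$ for $u\ge0$.

For $0<a<r$, the density inequality is reversed, and the cell extends at least as far to the right of $a$ as to the left. Its integral is nonnegative. Every summand is thus nonpositive, and $E'\ge0$. ∎

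## Appendix H. Proof of Theorem 4.7

Let $\theta^*=N\Delta^*$ be a global minimizer, and let $D^*=QE(\theta^*)$.

**Step 1: Bound the optimum from below.** The points within distance $u$ of a set $C$ of $N+1$ levels have measure at most $2(N+1)u$. For an interval $I$, it follows that

$$\int_I\operatorname{dist}(x,C)^2dx\ge\int_0^\infty2u\big(|I|-2(N+1)u\big)_+du=\frac{|I|^3}{12(N+1)^2}. \tag{14}$$

For $r\ge0$, take $I=[r,r+1]$, where $f\ge\varphi(1)>0.24$. Then

$$D^*\ge\frac1{50(N+1)^2},\qquad\text{so}\qquad4\eta\le\epsilon D^*. \tag{15}$$

**Step 2: The case $r\le3.84$.** By Theorem 4.5(i) and Lemma 3.3(a), bisection locates the unique zero $\Delta^*$. Its output $\Delta$ satisfies $|\Delta-\Delta^*|\le m2^{-b}$.

Let $q^*$ be the assignment at $\Delta^*$. Nearest-level rounding is at least as good as using $q^*$, and $\mathbb E[(X-\Delta^*q^*)q^*]=0$. Therefore

$$D_N(\Delta)\le\mathbb E(X_+-\Delta q^*)^2=D^*+\mathbb E[(q^*)^2](\Delta-\Delta^*)^2\le D^*+\tfrac14S(0)m^2\eta.$$

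It remains to prove $D^*\ge S(0)m^2/(800(N+1)^2)$. For $0\le r\le3.84$, this follows from (15) and $m<4$.

For $r<0$, the conditional density of $X$ given $X>0$ is $\tilde f(x)=\tilde f(0)e^{rx-x^2/2}$. It is a decreasing reweighting of both the half-normal density and the exponential density of rate $|r|$. Hence $m\le\min(1,1/|r|)$. A density on $(0,\infty)$ bounded by $\tilde f(0)$ has mean at least $1/(2\tilde f(0))$. So $\tilde f\ge e^{-3/2}/(2m)$ on $[0,m]$, and (14) gives

$$D^*\ge\frac{e^{-3/2}S(0)m^2}{24(N+1)^2},$$

which is sufficient.

**Step 3: The case $r\ge8NL$.** Lemma 3.3(b) gives $\Delta^*>8L$. Let $r+s$ be a point of $\Delta^*\mathbb Z$ nearest to $r$. Consider the event $|Z|\le L$, on which $X>0$.

If $|s|\le2L$, then $\operatorname{dist}(X,\Delta^*\mathbb Z)=|Z-s|$ on this event. If $|s|>2L$, the distance is at least $|s|-|Z|\ge|Z|$. In either case, using the symmetry of $Z$ in the first,

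$$D^*\ge\mathbb E[Z^2;|Z|\le L]\ge1-\sqrt{3\,\mathbb P(|Z|>L)}\ge1-\sqrt3\,\eta.$$

The threshold $\theta=r$ has $r$ among its levels, so $QE(r)\le\mathbb E(X_+-r)^2\le1$. By (15), $QE(r)\le(1+\epsilon)D^*$.

In the remaining steps, $3.84<r<8NL$.

**Step 4: The interval $[r,\Theta]$ contains a nearly optimal threshold.** By Lemma 3.3, $r<\theta^*<N(r+0.1)$. If $\theta^*\le r+L$, then $\theta^*\le\Theta$ by the definition of $\Theta$.

Otherwise, define $\vartheta_j$ by $1/\vartheta_j=1/\theta^*+j/(Nr)$, and take the largest $j\ge0$ with $\vartheta_j\ge r+L$. Then $\vartheta_j\le\theta^*$ and $1/\vartheta_j>1/(r+L)-1/(Nr)$, so $\vartheta_j\le\Theta$. Lemma 4.6 and (2) give

$$QE(\vartheta_j)\le D_\infty(\vartheta_j/N)+\mathbb E(Z-L)_+^2\le D_\infty(\Delta^*)+\eta\le D^*+\eta.$$

In both cases, $\min_{[r,\Theta]}QE\le D^*+\eta$.

**Step 5: The interval is short.** The definition of $\Theta$ gives $\Theta\le2Nr$ and

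$$\Theta\le(r+L)\Big(1+\frac\Theta{Nr}\Big)\le3(r+L).$$

If $r\le L$, then $w\le6L$. If $r>L$, the same inequalities give

$$w\le L+\frac{3(r+L)^2}{Nr}\le L+\frac{12r}N\le97L.$$

Also $\Theta\le27NL$. Since $L^2=O(\log(N/\epsilon))$, we obtain $d=O(\log(N/\epsilon))$.

**Step 6: Bound the interpolation error.** We use the following result (Trefethen, 2013, Theorem 8.2, with parameter $\rho=2$). If a function is analytic and bounded by $K$ inside the ellipse with foci $\pm1$ and semi-axes $\frac54$ and $\frac34$, then its degree-$d$ interpolant at the points $\cos(j\pi/d)$ has uniform error at most $4K2^{-d}$ on $[-1,1]$.

The formula $\psi(\zeta)=\int_0^\infty u\varphi(u+\zeta)\,du$ extends $\psi$ to an entire function, and

$$|\psi(x+\mathrm iy)|\le e^{y^2/2}\psi(x)\le e^{y^2/2}(1+|x|).$$

By (1),

$$QE(\theta)-\mathbb EX_+^2=-\frac{2\theta}N\sum_{i=1}^N\psi\Big(\frac{i-1/2}N\,\theta-r\Big).$$

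Inside the ellipse rescaled to $[r,\Theta]$, we have $|\theta|\le2\Theta$ and $|\operatorname{Im}\theta|\le3w/8$. The right side therefore has modulus at most

$$4\Theta(1+3\Theta)e^{9w^2/128}\le16\Theta^22^{w^2/8}.$$

Interpolation reproduces constants, so $|QE-p|\le64\Theta^22^{w^2/8-d}\le\eta$ on $[r,\Theta]$. Combining this with Step 4 and (15) gives $QE(\hat\theta)\le D^*+3\eta\le(1+\epsilon)D^*$.

The three branches of the algorithm use $b$, $0$ and $d+1$ evaluations, respectively. Each count is $O(\log(N/\epsilon))$. ∎

## Appendix I. Proof of Proposition 5.1

By Theorem 4.2, the iterates converge monotonically to the optimum. If they are nonincreasing, then $QE(\theta_j)\ge\mathbb E(Z-1)_+^2$ for all $j$, which implies the bound.

Otherwise $\theta_j\ge1$, and Lemma 3.3(a) gives $\Delta_j\le2m<2$. Every input $X\ge2$ then has $\Delta_jq\ge1$, so $\mathbb E(\Delta_jq)^2\ge\bar\Phi(2)>1/50$.

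In (1), the terms with $k<N$ are nonpositive. Thus $F_N(\Delta_j)\le N\,\mathbb E[X-\theta_j;\,q=N]\le N\psi(\theta_j)$. By (2),

$$0\le\theta_{j+1}-\theta_j=\frac{N\Delta_j^2F_N(\Delta_j)}{\mathbb E(\Delta_jq)^2}\le50\,\theta_j^2\psi(\theta_j)\le50\,\varphi(\theta_j)\le20.$$

Let $a=1/(2+\delta)<\frac12$. The mean value theorem gives

$$e^{a\theta_{j+1}^2}-e^{a\theta_j^2}\le\sup_{\theta\ge1}50\,\varphi(\theta)(\theta+20)e^{a(\theta+20)^2}<\infty.$$

Hence $e^{a\theta_j^2}\le C_\delta(j+1)$, with $C_\delta$ independent of $N$. Since $a(1+\delta)>\frac12$,

$$QE(\theta_j)\ge\bar\Phi(\theta_j+1)\ge c'_\delta e^{-a(1+\delta)\theta_j^2}\ge c_\delta(j+1)^{-1-\delta}.$$

Step 6 of Appendix F gives $\min QE=O(N^{-2}\log N)$. As $\delta>0$ is arbitrary, the lower bound on the number of iterations follows. ∎
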